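# Sharp Thresholds for Dimensionality Reduction in Persistent Homology: Approximate k-Distance and Gaussian Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Arya, Boissonnat and Dutta studied reductions to $O(\log n)$ dimensions for two filtrations on $n$ points, defined by the approximate $k$-distance and by the Gaussian kernel power distance. We determine for which approximation factors this dimension can be improved. Suppose a reduction may choose both the image points and their weights, and must preserve persistent homology up to a fixed factor $\beta>1$. For the approximate $k$-distance, the optimal dimension is $\Theta(\log n)$ for every $k$ if $\beta<(3/2)^{1/4}$, and $\Theta(\log(2n/k))$ if $\beta>(3/2)^{1/4}$. For Gaussian kernels, it is $\Theta(\log n)$ if $\beta<3^{1/4}$, and bounded if $\beta>3^{1/4}$. If instead the kernel weights are recomputed in the image, and the squared radius of every simplex must be preserved up to a fixed factor $c$, the drop from $\Theta(\log n)$ to bounded dimension occurs at $c=3$. The behaviour exactly at the thresholds is left open.

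**Keywords and phrases** Distance to measure, Gaussian kernel, persistent homology, dimension reduction, lower bounds

## 1 Introduction

The persistent homology of a point cloud is usually computed from the sublevel sets of the distance to the cloud. A single outlier can change the result, and two robust replacements are well studied: the $k$-distance of Chazal, Cohen-Steiner and Mérigot [7], and the kernel distance of Phillips, Wang and Zheng [18]. Their sublevel sets are expensive to represent, so each is replaced in computations by a power distance with one ball per data point. The first becomes the *approximate $k$-distance* of Buchet et al. [6], which gives the DTM-filtration of exponent 2 in [1]. The second becomes the *kernel power distance* [18].

For high-dimensional data, one would like to reduce the dimension first. Sheehy [20] and Lotz [15] did this for ordinary distance functions using random projections. Arya, Boissonnat and Dutta [2] took up the robust distances. For the exact $k$-distance they gave a bound of $O(\varepsilon^{-2}\log(n/k))$ dimensions under a spectral assumption. For the approximate $k$-distance their bound is $O(\varepsilon^{-2}\log n)$. For kernels they state a constant-factor guarantee in $O(\log n)$ dimensions.

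Later, Arya, Boissonnat, Dutta and Lotz [3] obtained $O(\varepsilon^{-2}\log n)$ for both versions of the $k$-distance without assumptions. They obtained bounds independent of $n$ for data of bounded Gaussian width or on a manifold. Boissonnat and Dutta [5] treated kernels using random Fourier features; see also [8] for manifolds. The analysis in [5] computes radii after lifting to the Hilbert space of the kernel. Here, as in [2], centres range over the original space, and the two radii can differ by a constant factor.

The Johnson–Lindenstrauss (JL) dimension for pairwise distances is now known exactly in order [12, 9]. This does not settle the present problem, since a persistence diagram retains far less than the distances. Moreover, the robust distances depend only on the empirical measure and on a mass or bandwidth parameter. It is therefore natural to ask whether the number of samples should enter the target dimension at all.

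**Our contribution.** We show that the answer depends on the approximation factor, and changes at an explicit constant. Below the constant, we construct point sets whose diagrams cannot be approximated by any filtration of finite unions of balls in $o(\log n)$ dimensions. This happens even for $k=n$, when every nonempty sublevel set of the exact $k$-distance is a ball. Above the constant, we reduce arbitrary point sets to a dimension that no longer grows with the sample size at fixed $k/n$. To our knowledge, neither kind of bound was known for these two filtrations.

Section 2 collects background. Section 3 proves the threshold for the approximate $k$-distance, using a splitting theorem proved in Section 4. Section 5 treats kernels, and Section 6 lists open questions.

### 1.1 Results

Throughout, $P$ is a set of $n\ge2$ points in $\mathbb R^D$, with $D$ arbitrary, and $1\le k\le n$. Let $S_p$ be a set of $k$ nearest neighbours of $p$ in $P$, including $p$. We write $\operatorname{avg}$ for an arithmetic mean.

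Our first theorem splits a point set into a low-dimensional part and a residual that averages out over every neighbourhood.

► **Theorem 1.** *Let $0<\varepsilon\le 1/10$ and $w(p)=\operatorname{avg}_{q\in S_p}\|p-q\|^2$. There are maps $f:P\to\mathbb R^d$ and $r:P\to\mathbb R^{D'}$, with $d\le 2^{O(\varepsilon^{-4})}\log(2n/k)$, such that the points $\tilde p=(f(p),r(p))$ satisfy, for all $p,q\in P$,*
$$\big|\|\tilde p-\tilde q\|^2-\|p-q\|^2\big|\le\varepsilon\big(\|p-q\|^2+w(p)+w(q)\big),\tag{1}$$
$$\big\|\operatorname{avg}_{q\in S_p}r(q)\big\|\le\varepsilon\sqrt{w(p)}.\tag{2}$$

A *reduction* to dimension $d\ge1$ consists of a map $f:P\to\mathbb R^d$ and a choice of nonnegative weights for the $n$ image points. It has *accuracy* $\beta$ if its power filtration and that of $P$ have multiplicatively $\beta$-interleaved persistent homology in every degree. The image uses the same distance as the source, Euclidean or kernel. Precise definitions are in Section 2.

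► **Theorem 2 (Approximate $k$-distance).** *Fix $\beta>1$. The least dimension in which every $n$-point set has a reduction of accuracy $\beta$ for the approximate $k$-distance is*
$$\Theta(\log n)\ \text{ if }\beta<(3/2)^{1/4},\qquad\Theta(\log(2n/k))\ \text{ if }\beta>(3/2)^{1/4}.$$
*The implied constants depend only on $\beta$.*

► **Theorem 3 (Gaussian kernels).** *Fix $\beta>1$. The least dimension in which every $n$-point set has a reduction of accuracy $\beta$ for the kernel power distance is*
$$\Theta_\beta(\log n)\ \text{ if }\beta<3^{1/4},\qquad O\big(1+(\beta-3^{1/4})^{-2}\big)\ \text{ if }\beta>3^{1/4}.$$

The two thresholds are about $1.107$ and $1.316$. They have the following meaning for barcodes. The *ratio* of a bar is its death radius divided by its birth radius.

► **Corollary 4.** *Fix $\rho>1$. For the approximate $k$-distance, bars of ratio at least $\rho$ have degree $O_\rho(\log(2n/k))$ if $\rho>\sqrt{3/2}$. If $\rho<\sqrt{3/2}$, they can have degree $\Omega_\rho(\log n)$, for all large $n$ and every $k$. For the kernel power distance, they have degree $O_\rho(1)$ if $\rho>\sqrt3$, and can have degree $\Omega_\rho(\log n)$ for large $n$ if $\rho<\sqrt3$.*

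The lower bounds hold for all choices of weights. The upper bounds above the thresholds use the freedom to choose them. The kernel statement in [2, Theorem 7] asks for more: the weights are recomputed from $f(P)$, and every simplex is compared with its image. Call $f$ *$c$-faithful* if, with recomputed kernel weights,
$$c^{-1}\operatorname{rad}^2(\sigma)\le\operatorname{rad}^2(f(\sigma))\le c\operatorname{rad}^2(\sigma)\qquad\text{for all nonempty }\sigma\subseteq P.$$
The factor stated in [2] is slightly above 2. This setting also has a sharp threshold.

► **Theorem 5 (Recomputed kernel weights).** *Fix $c>1$. The least dimension into which every $n$-point set has a $c$-faithful map is*
$$\Theta_c(\log n)\ \text{ if }c<3,\qquad O\big(1+(c-3)^{-2}\big)\ \text{ if }c>3.$$
*For $0<\varepsilon<1$, a Gaussian random projection to $O(\varepsilon^{-2}\log n)$ dimensions is $(1+\varepsilon)$-faithful with probability at least $1-1/n$.*

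## 2 Background

### 2.1 Power Distances

Given points $p$ with weights $w(p)\ge0$, and a squared distance $\Delta$, define
$$F(x)=\min_p\big(\Delta(x,p)+w(p)\big),\qquad\operatorname{rad}^2(\sigma)=\min_x\max_{p\in\sigma}\big(\Delta(x,p)+w(p)\big).$$
Here $x$ ranges over the ambient Euclidean space. Image points are always counted with multiplicity.

The *approximate $k$-distance* is $\sqrt F$ for $\Delta(x,p)=\|x-p\|^2$ and the weights of Theorem 1. Let $b_p$ be the barycentre of $S_p$, and let $V_p=\operatorname{avg}_{q\in S_p}\|q-b_p\|^2$. For every $x$ we have $\operatorname{avg}_{q\in S_p}\|x-q\|^2=\|x-b_p\|^2+V_p$. For $x\in P$ this is an upper bound on $w(x)$. Hence
$$w(p)=\|p-b_p\|^2+V_p,\qquad\operatorname{avg}_{q\in S_p}w(q)\le2V_p\le2w(p).\tag{3}$$

For the Gaussian kernel we rescale the bandwidth to 1, so that $K(x,y)=e^{-\|x-y\|^2/2}=\langle\phi(x),\phi(y)\rangle$, where
$$\phi(x)=e^{-\|x\|^2/2}\bigoplus_{j\ge0}\frac{x^{\otimes j}}{\sqrt{j!}}.$$
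Let $m=\operatorname{avg}_{p\in P}\phi(p)$. The *kernel power distance* is $\sqrt F$ for
$$\Delta(x,p)=D_K^2(x,p)=2-2K(x,p),\qquad w(p)=\|\phi(p)-m\|^2.$$
Note that $D_K^2(x,p)\le\|x-p\|^2$.

### 2.2 Random Projections

A *Gaussian projection* is a matrix $A$ with $d$ rows and independent $N(0,1/d)$ entries.

► **Lemma 6 (JL Lemma [10], Gaussian form).** *Given $N\ge2$ vectors and $0<\eta<1$, a Gaussian projection with $d\ge C\eta^{-2}\log N$ preserves all their squared norms up to $1\pm\eta$, with probability at least $1-1/N$.*

For a bounded set $T$, put $\omega(T)=\mathbb E\sup_{v\in T}|\langle\xi,v\rangle|$, where $\xi$ is a standard Gaussian vector.

► **Lemma 7 ([14, Theorem 1.1]).** *A Gaussian projection satisfies $\mathbb E\sup_{v\in T}\big|\|Av\|-\|v\|\big|\le C\,\omega(T)/\sqrt d$.*

In both lemmas $C$ is an absolute constant.

### 2.3 Persistent Homology

Homology has coefficients in a fixed field. We index filtrations by the *squared* radius $t$, and write $X_t=\{F\le t\}$. Two filtrations $X,Y$ are *$\beta$-interleaved* if there are maps $H_*(X_t)\to H_*(Y_{\beta^2t})$ and $H_*(Y_t)\to H_*(X_{\beta^2t})$ that commute with the maps induced by inclusion, and whose two compositions are induced by inclusion. Thus $\beta$ is the usual factor on radii. Factors multiply when interleavings are composed.

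For both choices of $\Delta$, the set $\{x:\Delta(x,p)+w(p)\le t\}$ is empty, a closed ball, or the whole space. By the persistent nerve theorem for closed convex covers [4], $X$ has the same persistent homology as the Čech filtration $\{\sigma:\operatorname{rad}^2(\sigma)\le t\}$. So if the squared radii of corresponding simplices in two weighted sets agree up to a factor $c$, their filtrations are $\sqrt c$-interleaved.

We use a form of the radius formula of [15, 3].

► **Lemma 8.** *In the Euclidean case, with $\lambda$ ranging over probability vectors on $\sigma$,*
$$\operatorname{rad}^2(\sigma)=\max_\lambda\ \tfrac12\sum_{p,q\in\sigma}\lambda_p\lambda_q\big(\|p-q\|^2+w(p)+w(q)\big).$$

**Proof.** The centre may be restricted to the convex hull of $\sigma$. By the minimax theorem, $\operatorname{rad}^2(\sigma)=\max_\lambda\min_x\sum_p\lambda_p(\|x-p\|^2+w(p))$. The inner minimum is attained at $x=\sum_p\lambda_pp$ and has the stated value. ◀

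## 3 The Threshold for the Approximate k-Distance

We begin with an obstruction that applies to both power distances.

► **Lemma 9.** *Let $\Sigma$ be a sphere centred at the origin of $\mathbb R^D$. If $F(0)>\beta^4\max_\Sigma F$, then every reduction of accuracy $\beta$ has dimension $d\ge D$.*

**Proof.** We may assume $D\ge2$. Put $t=\max_\Sigma F$. Then $\Sigma\subseteq X_t\subseteq X_{\beta^4t}\subseteq\mathbb R^D\setminus\{0\}$. Since $\Sigma$ generates $H_{D-1}(\mathbb R^D\setminus\{0\})$, the map $H_{D-1}(X_t)\to H_{D-1}(X_{\beta^4t})$ is nonzero. It factors through $H_{D-1}(Y_{\beta^2t})$, where $Y$ is the reduced filtration.

The set $Y_{\beta^2t}$ is $\mathbb R^d$ or a finite union of closed balls in $\mathbb R^d$. By Alexander duality, it has no homology in degree $d$ or higher. Hence $D-1<d$. ◀

The hypothesis of Lemma 9 survives small perturbations of $P$, because the weights depend continuously on the points. We may therefore use repeated points in examples. Recall that for $\eta\le1$, the unit sphere of $\mathbb R^D$ has an $\eta$-net of size at most $(3/\eta)^D$.

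► **Lemma 10.** *For every $\beta>1$, some $n$-point set requires dimension $\Omega_\beta(\log(2n/k))$. If $\beta^4<3/2$, some $n$-point set requires dimension $\Omega_\beta(\log k)$.*

**Proof.** Since $d\ge1$, it suffices to treat large $n/k$ in the first claim and large $k$ in the second. Let $\Sigma$ be the unit sphere.

For the first claim, let $\eta=1/(2\beta^2)$, and take the largest $D$ with $k(3/\eta)^D\le n$. Place all $n$ points on an $\eta$-net of $\Sigma$, with at least $k$ at each net point. All weights vanish. Thus $F(0)=1$ and $\max_\Sigma F\le\eta^2$, and Lemma 9 applies.

For the second claim, choose $\eta\in(0,1]$ with $\beta^4(2+\eta^2)<3$. Take the largest $D$ with $2(3/\eta)^D\le k$. Place $k$ points on $\Sigma$ so that they include an $\eta$-net and form antipodal pairs, apart from at most one point. Their barycentre $b$ has norm at most $1/k$. Place the other $n-k$ points at distance 4 from the origin.

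For a data point $p\in\Sigma$, the $k$ nearest neighbours are exactly the points on $\Sigma$. So $w(p)=2-2\langle p,b\rangle$, and
$$\max_\Sigma F\le2+2/k+\eta^2,\qquad F(0)\ge3-2/k.$$
Lemma 9 applies when $k$ is large. ◀

### 3.1 Proof of Theorem 2

The second example is extremal. We show that the residual coordinates in Theorem 1 can always be contracted to zero at a cost arbitrarily close to $3/2$. Define $\tilde F(x)=\min_p(\|x-\tilde p\|^2+w(p))$, using the original weights.

► **Lemma 11.** *For all $(u,v)\in\mathbb R^d\times\mathbb R^{D'}$ and $\theta\in[0,1]$,*
$$\tilde F(u,\theta v)\le\big(\tfrac32+14\varepsilon\big)\tilde F(u,v).$$

**Proof.** Put $x=(u,v)$ and $z=(u,\theta v)$. Choose $p$ with $t:=\tilde F(x)=\|x-\tilde p\|^2+w(p)$. Let $\tilde b$ be the barycentre of the points $\tilde q$ with $q\in S_p$, and let $\tilde V$ be their mean squared distance to $\tilde b$. Set
$$U=x-\tilde p,\qquad W=\tilde p-\tilde b,\qquad Z=x-z.$$
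Average (1) first over $q\in S_p$, and then over all ordered pairs in $S_p$. With (3), this gives
$$\big|\|W\|^2+\tilde V-w(p)\big|\le4\varepsilon t,\qquad2V_p\le2\tilde V+6\varepsilon t.$$
In particular,
$$\|U\|^2+\|W\|^2+\tilde V\le(1+4\varepsilon)t.\tag{4}$$

We bound $\tilde F(z)$ in two ways. Using the point $p$,
$$\tilde F(z)\le\|U-Z\|^2+\|W\|^2+\tilde V+4\varepsilon t.\tag{5}$$
Averaging $\|z-\tilde q\|^2+w(q)$ over $q\in S_p$ and using (3),
$$\tilde F(z)\le\|U+W-Z\|^2+3\tilde V+6\varepsilon t.\tag{6}$$
The factor 3 here corresponds to the $\sqrt3$-approximation bound of [6].

Expanding both sides verifies the identity
$$\begin{aligned}&\tfrac34\big(\|U-Z\|^2+\|W\|^2\big)+\tfrac14\|U+W-Z\|^2\\&\quad=\tfrac32\big(\|U\|^2+\|W\|^2\big)-\tfrac32\langle Z,U+W-Z\rangle-\tfrac12\big(\|U\|^2-\langle U,W-Z\rangle+\|W-Z\|^2\big).\end{aligned}$$
The last bracket is nonnegative.

To bound the middle term, let $\bar r$ be the residual component of $\tilde b$. By (2), $\|\bar r\|\le\varepsilon\sqrt t$. By (4) and $\varepsilon\le1/10$, we have $\|v\|\le\|U\|+\|W\|+\|\bar r\|\le2\sqrt t$. Hence
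$$\langle Z,U+W-Z\rangle=\langle x-z,z-\tilde b\rangle=(1-\theta)\langle v,\theta v-\bar r\rangle\ge-2\varepsilon t.$$
Now add (5) and (6) with coefficients $3/4$ and $1/4$. We obtain
$$\tilde F(z)\le\tfrac32\big(\|U\|^2+\|W\|^2+\tilde V\big)+3\varepsilon t+\tfrac92\varepsilon t.$$
By (4), this is at most $(\frac32+14\varepsilon)t$. ◀

**Proof of Theorem 2.** Lemma 10 gives both lower bounds, since $\log k+\log(2n/k)\ge\log n$. The upper bound $O_\beta(\log n)$ is known [2, Theorem 5]. It also follows from Lemmas 6 and 8 by keeping the weights unchanged.

Let $\beta>(3/2)^{1/4}$, and apply Theorem 1. By (1) and Lemma 8, replacing each $p$ by $\tilde p$ changes every squared radius by a factor $1\pm\varepsilon$. So $X$ is $(1-\varepsilon)^{-1/2}$-interleaved with $\tilde X_t=\{\tilde F\le t\}$.

The restriction of $\tilde F$ to $\mathbb R^d\times\{0\}$ is again a power function:
$$G(u)=\tilde F(u,0)=\min_p\big(\|u-f(p)\|^2+w(p)+\|r(p)\|^2\big).$$
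Put $Y_t=\{G\le t\}$ and $\gamma=\frac32+14\varepsilon$. The map $\iota(u)=(u,0)$ sends $Y_t$ into $\tilde X_t$. By Lemma 11, the map $\pi(u,v)=u$ sends $\tilde X_t$ into $Y_{\gamma t}$. The composition $\pi\iota$ is the inclusion. Lemma 11 also shows that $(u,\theta v)$ is a homotopy between $\iota\pi$ and the inclusion $\tilde X_t\subseteq\tilde X_{\gamma t}$.

Therefore $\tilde X$ is $\gamma^{1/4}$-interleaved with the filtration $t\mapsto Y_{\sqrt\gamma\,t}$. Up to a homothety, this is the power filtration of the points $\gamma^{-1/4}f(p)$ with weights $\gamma^{-1/2}(w(p)+\|r(p)\|^2)$. This reduction has accuracy $\gamma^{1/4}(1-\varepsilon)^{-1/2}$, which is at most $\beta$ for small $\varepsilon=\varepsilon(\beta)$. Its dimension is $O_\beta(\log(2n/k))$. ◀

## 4 Splitting a Point Set

We now prove Theorem 1. For $k=1$, take a JL map $f$ and $r=0$. Assume from now on that $k\ge2$, so that $s_p:=\sqrt{w(p)}>0$.

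We first choose a few reference points that serve all scales. The greedy rule is of a kind familiar from facility location [17].

► **Lemma 12.** *There is a set $Q$ of at most $2n/k$ points such that every $p\in P$ has some $y_p\in Q$ with*
$$\|p-y_p\|\le3s_p,\qquad\operatorname{avg}_{q\in S_p}\|q-y_p\|^2\le9s_p^2.$$

**Proof.** By Markov's inequality, $S_p^\circ=\{q\in S_p:\|q-b_p\|^2\le2V_p\}$ has at least $k/2$ elements. Scan $P$ in order of increasing $V_p$. Select $p$ if $S_p^\circ$ is disjoint from $S_{p'}^\circ$ for all previously selected $p'$. At most $2n/k$ points are selected. Let $Q$ consist of their barycentres $b_p$.

For every $p$, the set $S_p^\circ$ meets $S_{p'}^\circ$ for a selected $p'$ with $V_{p'}\le V_p$. Put $y_p=b_{p'}$. Then $\|b_p-y_p\|\le\sqrt{8V_p}$. By Cauchy–Schwarz and (3), $\|p-y_p\|\le\|p-b_p\|+\sqrt{8V_p}\le3s_p$. The average in the statement equals $V_p+\|b_p-y_p\|^2\le9V_p$. ◀

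Let $T$ be the symmetric convex hull of the vectors
$$\frac{y-y'}{\|y-y'\|}\quad(y\ne y'\in Q),\qquad\frac{b_p-y_p}{3s_p}\quad(p\in P).$$
It lies in the unit ball $B$.

► **Lemma 13.** $\omega(T)^2\le8\ln(3n/k)$.

**Proof.** Write $N_{y,q}=\langle\xi,q-y\rangle/\|q-y\|$, with $N_{y,y}=0$. By Cauchy–Schwarz and Lemma 12,
$$\Big\langle\xi,\frac{b_p-y_p}{3s_p}\Big\rangle^2\le\operatorname{avg}_{q\in S_p}N_{y_p,q}^2.$$
Let $M=\max_{v\in T}|\langle\xi,v\rangle|$. The maximum is attained at one of the generating vectors, so convexity of the exponential gives
$$e^{M^2/4}\le\sum_{y,y'\in Q}e^{N_{y,y'}^2/4}+\frac1k\sum_{y\in Q}\sum_{q\in P}e^{N_{y,q}^2/4}.$$
Each exponential on the right has expectation at most $\sqrt2$. Thus $\mathbb Ee^{M^2/4}\le6\sqrt2\,(n/k)^2\le(3n/k)^2$. Jensen's inequality finishes the proof. ◀

We next project the data onto larger and larger multiples of $T$. At most levels, further enlargement gains little, which forces the residual to be almost orthogonal to the current set. This is the energy increment argument of the Hilbert space regularity lemma [16]. The good levels depend on the point, so we keep all levels and average over them.

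**Proof of Theorem 1.** Put $\delta=\varepsilon^2/432$ and $J=\lceil\delta^{-2}\rceil$. Let $\|\cdot\|_j$ be the norm on the span of $T$ whose unit ball is $T_j=2^jT\cap B$.

**Decomposition.** Let $x_p=(p-y_p)/(3s_p)\in B$. For $1\le j\le J+1$, let $z_{p,j}$ be the point of $2^jT$ nearest to $x_p$, and put $e_{p,j}=x_p-z_{p,j}$. Since $T$ is convex and contains 0, both vectors lie in $B$. In particular, $z_{p,j}\in T_j$.

For $v\in T_j$, the points $z_{p,j}\pm\delta v$ belong to $2^{j+1}T$. Hence $\|e_{p,j+1}\|^2\le\|e_{p,j}\mp\delta v\|^2$, which gives
$$|\langle e_{p,j},v\rangle|\le\theta_{p,j}:=\frac{\|e_{p,j}\|^2-\|e_{p,j+1}\|^2}{2\delta}+\frac\delta2.$$
The sum over $j$ telescopes, so $\operatorname{avg}_{j\le J}\theta_{p,j}\le\delta$ for every $p$.

Write $p=c_{p,j}+r_{p,j}$, where $c_{p,j}=y_p+3s_pz_{p,j}$ and $r_{p,j}=3s_pe_{p,j}$. For $v$ in the span of $T$,
$$|\langle r_{p,j},v\rangle|\le3s_p\theta_{p,j}\|v\|_j.\tag{7}$$
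With $\ell_{pq}=\|p-q\|+s_p+s_q$, the definition of $T$ and Lemma 12 give
$$\|c_{p,j}-c_{q,j}\|_j\le\|y_p-y_q\|+3s_p+3s_q\le6\ell_{pq}.\tag{8}$$

**Dimension analysis.** By Lemmas 7 and 13, there is a matrix $A$ with $O(\delta^{-2}4^J\log(2n/k))$ rows such that $\big|\|Av\|-\|v\|\big|\le\delta$ on $T_J$. By homogeneity, for $j\le J$,
$$\big|\|Av\|^2-\|v\|^2\big|\le3\delta\|v\|_j^2.\tag{9}$$
Define
$$f(p)=J^{-1/2}(Ac_{p,j})_{j\le J},\qquad r(p)=J^{-1/2}(r_{p,j})_{j\le J}.$$
The target dimension of $f$ is $2^{O(\varepsilon^{-4})}\log(2n/k)$.

**Distances.** For each $j$,
$$\|p-q\|^2=\|c_{p,j}-c_{q,j}\|^2+\|r_{p,j}-r_{q,j}\|^2+2\langle c_{p,j}-c_{q,j},r_{p,j}-r_{q,j}\rangle.$$
By (7) and (8), the absolute value of the last term averages to at most $36\delta\ell_{pq}^2$. By (8) and (9), applying $A$ changes the first term by at most $108\delta\ell_{pq}^2$. Since $\ell_{pq}^2\le3(\|p-q\|^2+w(p)+w(q))$, we obtain (1).

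**Residuals.** Fix $p$ and put $\bar r_j=\operatorname{avg}_{q\in S_p}r_{q,j}$. Then
$$\bar r_j=(b_p-y_p)+(y_p-c_{p,j})+\operatorname{avg}_{q\in S_p}(c_{p,j}-c_{q,j}).$$
By (3), $\operatorname{avg}_{q\in S_p}s_q\le\sqrt2s_p$, and so $\operatorname{avg}_{q\in S_p}\ell_{pq}\le(2+\sqrt2)s_p$. It follows from (8) that $\|\bar r_j\|_j\le6s_p+6(2+\sqrt2)s_p\le27s_p$. Now (7) gives
$$\|\bar r_j\|^2=\operatorname{avg}_{q\in S_p}\langle r_{q,j},\bar r_j\rangle\le81s_p\operatorname{avg}_{q\in S_p}s_q\theta_{q,j}.$$
The average over $j$ is at most $81\sqrt2\,\delta\,w(p)\le\varepsilon^2w(p)$. This is (2). ◀

## 5 Kernel Distance

Here and in the Appendix, $w$ and $\operatorname{rad}$ refer to the kernel power distance. Both lower bounds use the following set.

► **Example 14.** Fix $0<\eta\le1$ and $R\ge4$, and let $n$ be large. Take the largest $D$ with $(3R/\eta)^D\le\sqrt n$, so that $D=\Theta_{\eta,R}(\log n)$. Take an $\eta$-net of at most $\sqrt n$ points on the sphere $\Sigma$ of radius $R$ about the origin of $\mathbb R^D$. Complete it to $n$ points with *isolated* points. These have norm at least $2R$, mutual distances at least $R$, and mutual kernel values at most $1/n$.

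The net contributes a vector of norm at most $1/\sqrt n$ to $m$, and the isolated points contribute one of norm at most $\sqrt{2/n}$. Hence $|\sqrt{w(p)}-1|\le\|m\|\le3/\sqrt n$ for every $p$.

### 5.1 Dimension Reduction with Kernels

For the upper bounds, translate $P$ so that the origin maximizes the density estimate $h(x)=\langle\phi(x),m\rangle$. Put
$$a_p=e^{-\|p\|^2/2},\qquad g_p=1-a_p,\qquad\bar g=\operatorname{avg}_pg_p=1-h(0)>0.$$
Write $\phi(p)=a_p\oplus a_pp\oplus\psi(p)$, where $\psi$ collects the tensors of degree at least 2. Let $\bar\psi=\operatorname{avg}_p\psi(p)$. Since $\nabla h(0)=0$,
$$\operatorname{avg}_pa_pp=0.\tag{10}$$
With $u=\|p\|^2$, we have $\|\psi(p)\|^2=1-e^{-u}(1+u)\le\min(1,u^2/2)$. Therefore
$$\|\psi(p)\|\le\min(1,\|p\|^2)\le3g_p.\tag{11}$$
We also have
$$\bar g\le\sqrt{w(p)},\qquad g_p\le2w(p).\tag{12}$$
The first inequality holds because $\sqrt{w(p)}\ge\langle\phi(p)-m,\phi(p)\rangle=1-h(p)\ge\bar g$. For the second, the origin minimizes $\|\phi(x)-m\|$, so $2g_p=\|\phi(p)-\phi(0)\|^2\le4w(p)$.

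For a linear subspace $E$, write $p=p^\parallel+p^\perp$ with $p^\parallel\in E$ and $p^\perp\perp E$. Put $\kappa_p=e^{-\|p^\perp\|^2/2}$. Let $\Pi$ be the orthogonal projection onto $\bigoplus_jE^{\otimes j}$, so that $\Pi\phi(p)=\kappa_p\phi(p^\parallel)$. For $a>0$, define
$$R_a(\sigma)=\min_{x\in E}\max_{p\in\sigma}\big(D_K^2(x,p^\parallel)+a\,w(p)\big).$$

► **Lemma 15.** *Let $M\ge1$ be an integer and $\eta=M^{-1/2}$. There are at most $M$ points of $P$ such that every subspace $E$ containing them satisfies*
$$\|(1-\Pi)\bar\psi\|\le3\eta\bar g,\qquad1-\kappa_p\le(1+3\eta)^2w(p).$$
*Moreover, $R_1(\sigma)\le\operatorname{rad}^2(\sigma)\le R_\gamma(\sigma)$ for every $\sigma$, where $\gamma=1+2(1+3\eta)^2$.*

**Proof.** We use Maurey's sampling argument [19]. Draw $p$ with probability $\nu_p=g_p/(n\bar g)$. The random vector $\bar g\,\psi(p)/g_p$ has mean $\bar\psi$, and norm at most $3\bar g$ by (11). The average of $M$ independent copies has mean squared distance at most $9\bar g^2/M$ from $\bar\psi$. Fix a sample that achieves this bound. If $E$ contains the sample, then $\Pi$ fixes that average, which proves the first inequality.

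By (10), $(1-\Pi)m=(1-\Pi)\bar\psi$. Using (12),
$$\sqrt{1-\kappa_p^2}=\|(1-\Pi)\phi(p)\|\le\sqrt{w(p)}+3\eta\bar g\le(1+3\eta)\sqrt{w(p)}.$$
The second inequality follows, since $1-\kappa_p\le1-\kappa_p^2$.

For every $x$ we have $D_K^2(x,p)\ge D_K^2(x^\parallel,p^\parallel)$, so $\operatorname{rad}^2\ge R_1$. For $x\in E$,
$$D_K^2(x,p)=2-2\kappa_pK(x,p^\parallel)\le D_K^2(x,p^\parallel)+2(1-\kappa_p).\tag{13}$$
Hence $\operatorname{rad}^2\le R_\gamma$. ◀

**Proof of Theorem 3.** In Example 14, as $n\to\infty$,
$$\max_\Sigma F\le1+\eta^2+o(1),\qquad F(0)\ge3-2e^{-R^2/2}-o(1).$$
If $\beta^4<3$, choose $\eta$ small and $R$ large. Lemma 9 gives $d=\Omega_\beta(\log n)$. The matching upper bound follows from the last statement of Theorem 5.

If $\beta^4>3$, let $E$ be the span of the points in Lemma 15. Send $p$ to $p^\parallel$, with weight $\sqrt\gamma\,w(p)$. The new squared radii are $R_{\sqrt\gamma}$, and
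$$R_{\sqrt\gamma}\le\sqrt\gamma\,R_1\le\sqrt\gamma\operatorname{rad}^2,\qquad\operatorname{rad}^2\le R_\gamma\le\sqrt\gamma\,R_{\sqrt\gamma}.$$
The accuracy is thus $\gamma^{1/4}=3^{1/4}+O(M^{-1/2})$, and the dimension is at most $M$. ◀

**Proof of Corollary 4.** If $\beta^2<\rho$, a bar of ratio at least $\rho$ in degree $j$ makes $H_j(X_t)\to H_j(X_{\beta^4t})$ nonzero for some $t>0$. As in Lemma 9, every reduction of accuracy $\beta$ then has dimension greater than $j$. Choosing $\beta$ above the threshold in Theorem 2 or 3 gives the upper bounds. For the lower bounds, use Lemma 10 and Example 14 with $\beta^2=\rho$. The nonzero map in the proof of Lemma 9 gives a bar of ratio at least $\rho$ in degree $D-1$. ◀

Theorem 5 is proved in the Appendix.

## 6 Future Work

**At the thresholds.** What is the optimal dimension when $\beta=(3/2)^{1/4}$, $\beta=3^{1/4}$ or $c=3$, respectively?

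**Dependence on the gap.** The constant in Theorem 1 is exponential in $\varepsilon^{-4}$. Can it be made polynomial while keeping the factor $\log(2n/k)$?

**Recomputed $k$-distance weights.** Our lower bounds apply when the weights are recomputed from the image, but the construction in Section 3.1 chooses its own. Is the threshold still $(3/2)^{1/4}$ with recomputed weights?

## Appendix

We keep the origin and notation of Section 5.1, and use primes for quantities computed from the image points $p'=f(p)$. Implied constants are absolute unless a subscript indicates otherwise.

► **Lemma 16.** *Let $0<\eta\le1$. Suppose that for all $p\in P$:*

*(a) $|g'_p-g_p|=O(\eta)g_p$;*

*(b) $\|\operatorname{avg}_qa'_qq'\|=O(\eta)\bar g$;*

*(c) $|\langle\psi(p'),\bar\psi'\rangle-\langle\psi(p),\bar\psi\rangle|=O(\eta)g_p\bar g$.*

*Then $|w'(p)-w(p)|=O(\eta)w(p)$ for all $p$.*

**Proof.** Put $m_1=\operatorname{avg}_qa_qq$. Expanding $\|(\phi(p)-\phi(0))-(m-\phi(0))\|^2$ gives
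$$w(p)=2g_p-2g_p\bar g-2\langle a_pp,m_1\rangle-2\langle\psi(p),\bar\psi\rangle+\bar g^2+\|m_1\|^2+\|\bar\psi\|^2.$$
The same formula holds in the image, and we compare the terms.

The first, second and fourth terms change by $O(\eta)g_p$. The last three change by $O(\eta)\bar g^2$; here we use $m_1=0$, and average (c) over $p$. Since $\|a'_pp'\|\le\|\phi(p')-\phi(0)\|=\sqrt{2g'_p}$, the third term changes by $O(\eta)\sqrt{g_p}\,\bar g$. By (12), each of these errors is $O(\eta)w(p)$. ◀

**Proof of Theorem 5.** There are three parts.

**Part I: Gaussian projections.** Let $\eta\le1/2$. Apply Lemma 6 to the vectors $p-q$ and, for nonzero $p,q$, to $p/\|p\|\pm q/\|q\|$. With $O(\eta^{-2}\log n)$ rows and probability at least $1-1/n$, the matrix $A$ preserves squared distances in $P$ up to $1\pm\eta$ and satisfies
$$|\langle Ap,Aq\rangle-\langle p,q\rangle|\le\eta\|p\|\|q\|\qquad(p,q\in P).$$
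We check the conditions of Lemma 16 for $p'=Ap$.

Condition (a) follows from concavity of $u\mapsto1-e^{-u/2}$. By (10) and linearity, $\operatorname{avg}_pa'_pAp=\operatorname{avg}_p(a'_p-a_p)Ap$. Each term has norm $O(\eta)\|p\|^3e^{-\|p\|^2/4}=O(\eta)g_p$, which gives (b).

For (c), consider the inner products $(1-\theta)\langle x,y\rangle+\theta\langle Ax,Ay\rangle$, for $0\le\theta\le1$. In this inner product, let $u,v,z$ be the squared norms of $p,q,p-q$, and let $\tau$ be the product of $p$ and $q$. Then $|\tau|\le\sqrt{uv}$, and the derivatives in $\theta$ satisfy
$$|\dot u|\le2\eta u,\quad|\dot v|\le2\eta v,\quad|\dot z|\le2\eta z,\quad|\dot\tau|\le2\eta\sqrt{uv}.$$
The function
$$\Psi=e^{-(u+v)/2}(e^\tau-1-\tau)=e^{-z/2}-e^{-(u+v)/2}(1+\tau)$$
runs from $\langle\psi(p),\psi(q)\rangle$ to $\langle\psi(p'),\psi(q')\rangle$. If $u,v\ge1$, the second expression gives $|\dot\Psi|=O(\eta)$. If $v\le1$, the first gives
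$$|\dot\Psi|\le\eta(u+3)uv\,e^{-u/2+\sqrt u}=O(\eta)\min(1,u)\,v.$$
The case $u\le1$ is symmetric. By (11), $|\dot\Psi|=O(\eta)g_pg_q$ throughout. Integrating in $\theta$ and averaging over $q$ proves (c).

So the weights are preserved up to $1\pm O(\eta)$. To transfer centres we use Kirszbraun's theorem [11], as was done for modes in [13]. It states that a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. Extending the restriction of $A$ to $\sigma$, we get for each $x$ a point $x'$ with $\|x'-p'\|^2\le(1+\eta)\|x-p\|^2$ for all $p\in\sigma$. By concavity, $D_K^2(x',p')\le(1+\eta)D_K^2(x,p)$.

Hence $\operatorname{rad}^2(A\sigma)\le(1+O(\eta))\operatorname{rad}^2(\sigma)$. The same argument applies to the inverse map on $A\sigma$. Take $\eta$ to be a small multiple of $\varepsilon$.

**Part II: bounded dimension for $c>3$.** Let $M$ be a large integer and $\eta=M^{-1/2}$. Put $I=\{p:\|p\|\le1\}$ and $\Lambda=\sum_{p\in I}a_p\|p\|$. Let $E$ be spanned by the points from Lemma 15, the points with $\nu_p>1/M$, and the points $p\in I$ with $a_p\|p\|>\Lambda/M$. Then $\dim E\le3M$ and $\sum_{p\notin E}\nu_p^2\le1/M$.

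Choose independent uniform vectors $u_p\in\{\pm e_1,\dots,\pm e_M\}$, and put
$$p^\circ=(p^\parallel,\|p^\perp\|u_p)\in E\oplus\mathbb R^M,\qquad\chi_p=(1-\Pi)\psi(p^\circ).$$
Then $\|p^\circ\|=\|p\|$ and $\Pi\psi(p^\circ)=\Pi\psi(p)$. For $p\in E$, both $p^\perp$ and $\chi_p$ vanish. We claim that
$$\mathbb E\Big\|\sum_{p\in I}a_p\|p^\perp\|u_p\Big\|^2\le\frac{\Lambda^2}M,\qquad\mathbb E\Big\|\frac1n\sum_{p\notin I}a_p\|p^\perp\|u_p\Big\|^2\le\frac{9\bar g^2}M,\qquad\mathbb E\|\operatorname{avg}_p\chi_p\|^2\le\frac{18\bar g^2}M.$$
The first two follow by summing variances, using $a_p\|p\|\le1\le3g_p$ for $p\notin I$. For the third, if $u_p\perp u_q$ then $\langle p^\circ,q^\circ\rangle=\langle p^\parallel,q^\parallel\rangle$, and so $\chi_p\perp\chi_q$. For $p\ne q$, the condition $u_p\perp u_q$ fails with probability $1/M$. As $\|\chi_p\|\le3g_p$, the diagonal and off-diagonal terms each contribute at most $9\bar g^2/M$.

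By Markov's inequality, we can fix the $u_p$ so that each of the three squared norms is at most four times its bound. Put $z=\Lambda^{-1}\sum_{p\in I}a_p\|p^\perp\|u_p$, or $z=0$ if $\Lambda=0$. Then $\|z\|\le2\eta$. Define
$$f(p)=p^\circ-\|p\|\,(0,z)\ \text{ for }p\in I,\qquad f(p)=p^\circ\ \text{ for }p\notin I.$$

We again check Lemma 16. Norms change by a factor $1\pm2\eta$, which gives (a). By (10) and the choice of $z$,
$$\operatorname{avg}_pa_pf(p)=\Big(0,\ \frac1n\sum_{p\notin I}a_p\|p^\perp\|u_p\Big),$$
which has norm $O(\eta)\bar g$. Replacing $a_p$ by $a'_p$ changes only the terms with $p\in I$, each by $O(\eta)\|p\|^3=O(\eta)g_p$. This gives (b).

The points $p^\circ$ satisfy (c). Indeed, the $\Pi$-components agree with those of the original points, while $(1-\Pi)\bar\psi$ and $\operatorname{avg}_p\chi_p$ both have norm $O(\eta)\bar g$. The derivative of $\psi$ at $x$ has norm $O(\|x\|)$ for $\|x\|\le2$, since its series starts in degree 2. Thus $\|\psi(f(p))-\psi(p^\circ)\|=O(\eta)g_p$, and (c) holds for $f$ as well.

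Consequently $w'(p)=(1\pm O(\eta))w(p)$. Moreover, $f(p)^\parallel=p^\parallel$, and $|\kappa'_p-\kappa_p|=O(\eta)g_p=O(\eta)w(p)$. The last paragraph of the proof of Lemma 15, including (13), therefore applies in the image. It shows that both $\operatorname{rad}^2(\sigma)$ and $\operatorname{rad}^2(f(\sigma))$ lie between $(1-O(\eta))R_1(\sigma)$ and $(3+O(\eta))R_1(\sigma)$. So $f$ is $(3+O(M^{-1/2}))$-faithful, in dimension at most $4M$.

**Part III: the lower bound for $c<3$.** For any two weighted points at distance $\ell$, the edge joining them satisfies
$$\min w+2-2e^{-\ell^2/8}\le\operatorname{rad}^2\le\max w+\ell^2.\tag{14}$$
The lower bound holds because every centre is at least $\ell/2$ from one endpoint. For the upper bound, take an endpoint as centre.

Choose $\zeta,\lambda\in(0,1)$, depending only on $c$, with
$$(3-\zeta)/c\ge1+2\lambda,\qquad c(1+\zeta)\le3-3\lambda.$$
Take $P$ from Example 14. Call an edge *short* if its length is at most $3\eta$, and *long* if its length is at least $R/2$. By (14), we can fix $\eta$ and $R$ so that, for large $n$, short edges have $\operatorname{rad}^2\le1+\zeta$ and long edges have $\operatorname{rad}^2\ge3-\zeta$. Let $f:P\to\mathbb R^d$ be $c$-faithful.

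We first control the image weights. Let $G=\{p:w'(p)\le1+\lambda\}$. By (14), a long edge with both ends in $G$ has an image of length at least $\sqrt\lambda$. For $p\notin G$, the formula $w'(p)=1+\|m'\|^2-2\langle\phi(p'),m'\rangle$ gives $\langle\phi(p'),m'\rangle\le\|m'\|^2/2$. With $m_G=\frac1n\sum_{p\in G}\phi(p')$, it follows that
$$\|m'\|^2\le\langle m_G,m'\rangle+\tfrac12\|m'\|^2,\qquad\text{and so}\qquad\|m'\|\le2\|m_G\|.$$
The isolated points in $G$ have $\sqrt\lambda$-separated images. By a volume comparison, a ball of radius $L$ contains at most $(1+2L/\sqrt\lambda)^d$ of these images. Treating the net separately, we get
$$\|m_G\|\le n^{-1/2}+\Big(\frac{(1+2L/\sqrt\lambda)^d}{n}+e^{-L^2/2}\Big)^{1/2}.$$
Fix $L$ with $e^{-L^2/2}\le(\lambda/20)^2$. If $(1+2L/\sqrt\lambda)^d\ge\sqrt n$, then $d=\Omega_c(\log n)$ and we are done. Otherwise $\|m'\|\le\lambda/3$ for large $n$. Then all image weights lie in $[1-\lambda,1+\lambda]$, and $G=P$.

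By (14), the image of a short edge now has length $\ell$ with $3-\lambda-2e^{-\ell^2/8}\le3-3\lambda$. Thus $\ell\le\sqrt{8\ln(1/\lambda)}$. Any two net points are joined by at most $\pi R/\eta+1$ short edges: subdivide a great-circle arc, and move each subdivision point to the net. The image of the net therefore has diameter $O_c(1)$.

A spherical cap of angular radius $\pi/3$ has normalized measure at most $e^{-D/8}$. So a maximal $R$-separated subset of $\Sigma$ has at least $e^{D/8}$ points. Their nearest net points are pairwise joined by long edges, and hence have $\sqrt\lambda$-separated images. A final volume comparison gives $d=\Omega_c(D)=\Omega_c(\log n)$. ◀

► **Remark 17.** Part I uses more than the preservation of distances within $P$, which is the only hypothesis in [2, Theorem 7]. Some further hypothesis is necessary. Project $\{(-s,0),(s,0),(0,\delta s)\}$ onto the first axis. Squared distances change by a factor of at most $1+\delta^2$. As $s\to0$, the series for $\phi$ shows that the third point has weight $\frac49\delta^2s^2+O(s^4)$, while its image has weight $O(s^4)$. The squared radius of a vertex is its weight, so no fixed factor bounds the distortion.
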